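# One Variable with Piecewise Quadratic Updates Simulates Probabilistic Computation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a continuous function $f$, consisting of finitely many affine and quadratic pieces, such that every probabilistic program is simulated by the following loop: while $x\ge 1$, add a fair random bit to $x$ and apply $f$. The loop has one bounded rational variable, and only its initial value depends on the program. The termination probability is preserved exactly, and so is the distribution of the outcome after a fixed decoding. The number of iterations is polynomial in the running time of the program on a Turing machine. For this single loop, with the initial value as input, almost-sure termination is $\Pi^0_2$-complete. Checking strict upper bounds on the termination probability and deciding finiteness of the expected runtime are $\Sigma^0_2$-complete.

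## 1 Introduction

Probabilistic programs combine ordinary computation with coin tosses. Kaminski and Katoen [1] showed that deciding their almost-sure termination is $\Pi^0_2$-complete and that checking strict upper bounds on expected outcomes is $\Sigma^0_2$-complete. They proposed two further lines of work: to find subclasses that are easier to analyze, and to find a normal form that separates randomization from computation.

A natural candidate for an easy subclass consists of programs with a single bounded variable, polynomial assignments, and comparisons with constants. Such a program can use the digits of its variable as one stack, but it seems to have no room for a second. Probabilistic programs with one stack have a decidable almost-sure termination problem [3].

The power of a single variable has been studied mostly without randomization. Piecewise affine maps in two variables simulate Turing machines step by step [4, 5]. For one variable, decidability of reachability was left open in [5] and is listed as open in [6]. Reachability for one *integer* register with polynomial updates is PSPACE-complete [7]. The classical universal systems with one variable use further operations: divisibility tests [8], trigonometric functions [9], or roots or infinitely many pieces [10]. They work through counter machines, and so simulate Turing machines with at least exponential slowdown.

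Recently, Quartz et al. [11] encoded machine configurations in one rational number to prove that mortality of $2\times2$ matrices is undecidable. Their simulation is nondeterministic and makes a wrong step irreparable. It preserves the existence of a halting run, whereas we need to preserve probabilities.

In this paper we show that the candidate subclass is universal, with only polynomial slowdown. Every probabilistic Turing machine is simulated by a loop

```
x := x0;
while (x ≥ 1) {
    {x := x} [1/2] {x := x + 1};
    x := f(x)
}
```

where $f$ is bounded, continuous and piecewise quadratic (Theorem 2). Within each iteration, randomization and computation are separate. The output is read from the digits of the final value of $x$, and one fixed $f$ serves for all programs (Theorem 3). We know of no published simulation with polynomial slowdown by a piecewise polynomial map of one variable, even for deterministic machines.

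The completeness results of [1] therefore hold for one fixed loop, followed by `x := 1` in the case of expected outcomes (Theorem 4). Almost-sure termination also remains $\Pi^0_2$-complete for one-variable programs that toss all their coins first (Theorem 5). The polynomial bound gives further results. Finiteness of the expected runtime is $\Sigma^0_2$-complete for the fixed loop, and predicting a fixed deterministic map of this kind for a number of steps given in unary is P-hard (Theorems 6 and 7).

The construction rests on the identity
$$(W+\varepsilon)^2=W^2+2\varepsilon\,(W+\varepsilon/2).$$
If $W$ is an integer and $\varepsilon$ is small, the square consists of the digits of $W^2$, followed by an intact copy of $W$ and a new $\varepsilon$. A program can thus consume all of $W^2$ without losing $W$. If the nonzero digits of $W$ are suitably placed, $W^2$ reveals which pairs of their positions have equal sums. This suffices to search a log of the computation so far.

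We use several familiar tools: digit encodings with gaps [12], convolution by integer multiplication (Kronecker substitution), evaluation of quantifiers by nested loops, and the greedy and parabolic constructions of Sidon sets [13, 14].

## 2 Preliminaries

We use the programs of [1], with conditionals. Variables range over the nonnegative rationals and are initially $0$. We write $\Pr_P(\downarrow)$ for the termination probability of $P$ and $\mathrm E_P(v)$ for the expected outcome of $v$, to which nonterminating runs contribute $0$. Completeness in the arithmetical hierarchy refers to many-one reductions.

**Definition 1 (Analysis Problems).** $\mathcal{AST}$ is the set of programs $P$ with $\Pr_P(\downarrow)=1$. The sets $\mathcal{LEXP}$, $\mathcal{EXP}$ and $\mathcal{UEXP}$ consist of the triples $(P,v,q)$, with $q$ rational, such that $q<\mathrm E_P(v)$, $q=\mathrm E_P(v)$ and $q>\mathrm E_P(v)$, respectively.

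**Theorem 1 ([1]).** *$\mathcal{AST}$ and $\mathcal{EXP}$ are $\Pi^0_2$-complete, $\mathcal{UEXP}$ is $\Sigma^0_2$-complete, and $\mathcal{LEXP}\in\Sigma^0_1$.*

For ordinary programs, halting on all inputs is $\Pi^0_2$-complete, and halting on only finitely many inputs is $\Sigma^0_2$-complete [15]. We measure running time in the following model.

**Definition 2 (Probabilistic Turing Machines).** A *machine* has one tape with cells $1,2,\dots$ and can sense whether its head is on cell $1$. In each step it reads a symbol and a fair coin, writes a symbol, possibly emits an output bit, and moves by $\delta\in\{-1,0,1\}$, never leaving the tape. Its output is the word of emitted bits. A *deterministic* machine uses no coins.

## 3 One-Variable Loops

We first fix the target of the simulation, and then a convenient way of programming it.

**Definition 3 (One-Variable Loops).** An *update function* is a bounded continuous $f\colon[0,\infty)\to[0,\infty)$ whose domain splits, at finitely many rational points, into intervals on which $f$ is a rational polynomial of degree at most two. We write $L_f(x_0)$ for the program displayed in the introduction.

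The assignment `x := f(x)` abbreviates a finite case distinction that compares $x$ with constants.

**Definition 4 (Squaring Automata).** A *squaring automaton* has finitely many states $0,1,2,\dots$ and a register $y\in[0,\frac12]$. State $0$ is final. Every other state is of one of two kinds.

- A *coin state* moves to one of two given states, with probability $\frac12$ each, and leaves $y$ unchanged.
- An *ordinary state* has finitely many rules $(I,\varphi,q')$. The sets $I$ are pairwise disjoint closed subintervals of $[0,\frac12]$ with dyadic endpoints. Each $\varphi\colon I\to[0,\frac12]$ is either $y\mapsto y^2$ or $y\mapsto 2^ky+c$, with $k\in\mathbb Z$ and $c$ dyadic. If $y\in I$, the automaton sets $y:=\varphi(y)$ and moves to $q'$.

A run is *stuck* if it reaches an ordinary state in which no rule applies.

**Lemma 1.** *From a squaring automaton one can compute an update function $f$ with the following property. If no run from $(q,y)$ gets stuck, then $L_f(2q+y)$ simulates the automaton, one iteration per step, representing $(q',y')$ by $x=2q'+y'$. If there are no coin states, this remains true after deleting the probabilistic choice from the loop.*

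**Proof:** Let $\xi\in\{0,1\}$. For a coin state $q$ with successors $q_0,q_1$, put $f(2q+\xi+y)=2q_\xi+y$ for $y\in[0,\frac12]$. For a rule $(I,\varphi,q')$ of an ordinary state $q$, put $f(2q+\xi+y)=2q'+\varphi(y)$ for $y\in I$.

This defines $f$ on finitely many disjoint closed intervals. Interpolate linearly between them and extend by constants at both ends. The guard $x\ge1$ fails exactly in state $0$. ∎

**Remark 1.** Without squaring rules, an automaton started on a dyadic $y$ is a probabilistic pushdown automaton whose stack holds the binary digits of $y$. Its almost-sure termination is then decidable [3].

## 4 Reading a Stack by Squaring It

We now show that squaring lets an automaton inspect its whole stack without destroying it. The stacks will consist of coloured marks at integer heights.

**Definition 5 (Stacks).** Fix colours $0,\dots,m-1$, one of which is called $\bot$. A *stack* is a sequence of *marks* $S=(c_1,h_1),\dots,(c_r,h_r)$ with colours $c_i$ and integer heights $0=h_1\le\dots\le h_r$. The first mark has colour $\bot$, and no other mark does. The last mark is the *top*, and $H=h_r$ is the height of $S$.

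The stack is *$g$-sparse* if for every $s$ there are at most $g$ ordered pairs $(i,j)$ with $h_i+h_j=s$. Here $i=j$ is allowed.

**Definition 6 (Marker Machines).** A *marker machine* has a finite control and a stack. It can toss a fair coin, halt, or execute one of the following instructions.

- $\mathsf{push}(c)$ adds a new top mark $(c,H)$.
- $\mathsf{raise}(c)$ increases the height of the top mark by one.
- $\mathsf{pop}(c)$ removes the top mark.
- $\mathsf{test}(a_1,a_2;a_3,a_4)$ branches on whether there are marks of colours $a_1,\dots,a_4$, not necessarily distinct, whose heights $p_1,\dots,p_4$ satisfy $p_1+p_2=p_3+p_4$.

In the first three instructions $c\neq\bot$. In $\mathsf{raise}$ and $\mathsf{pop}$, the top mark must have colour $c$.

To encode $g$-sparse stacks, put $G=g+1$ and give colour $c$ the weight $\omega(c)=G^{2^c}$. Choose $B=2^b$ with $B/2>g\,G^{2^m}$. A *digit* is an integer $d$ with $0\le d<B/2$. For digits $d_1,\dots,d_k$ and $\rho\in[0,\frac12]$, write
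$$[d_1\cdots d_k\mid \rho]=\sum_{i=1}^k d_iB^{-i}+\rho B^{-k}.$$
By induction on $k$, this number lies in $I_{d_1}$, where
$$I_d=\Big[\frac dB,\ \frac{d+1/2}{B}\Big]\subseteq\Big[0,\frac12\Big].$$
The intervals $I_d$ are pairwise disjoint. A squaring automaton can therefore *read* the first digit into its control, using $y\mapsto By-d$ on $I_d$. It can *write* a new first digit using $y\mapsto(y+d)/B$.

For a $g$-sparse stack $S$, define
$$d_h=\sum_{i:\,h_i=h}\omega(c_i),\qquad e_s=\sum_{(i,j):\,h_i+h_j=s}\omega(c_i)\,\omega(c_j).$$
These are digits, since $e_s\le g\,G^{2^m}$ and $d_h\le d_h^2\le e_{2h}$.

The exponent $2^c+2^{c'}$ determines the unordered pair of colours $\{c,c'\}$, and $e_s$ is a sum of fewer than $G$ powers of $G$. Hence the base-$G$ expansion of $e_s$ shows exactly which pairs of colours occur with height sum $s$.

**Definition 7 (Codes).** For an integer $n>b(H+1)$, called the *slack*, let
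$$\operatorname{code}(S,n)=[d_H\cdots d_0\mid 2^{-n}].$$

**Lemma 2.** *Let $S$ be $g$-sparse, let $n>b(H+1)$, and put $\ell=n-1-b(H+1)$. Then*
$$\operatorname{code}(S,n)^2=\big[\,0\;e_{2H}\cdots e_0\;\big|\;2^{-\ell}\operatorname{code}(S,n+1)\big].$$

**Proof:** Put $W=\sum_h d_hB^h$. Then $W^2=\sum_s e_sB^s$ and $\operatorname{code}(S,n)=(W+2^{-n})/B^{H+1}$. Consequently
$$B^{2H+2}\operatorname{code}(S,n)^2=W^2+2^{1-n}\big(W+2^{-(n+1)}\big)=W^2+2^{-\ell}\operatorname{code}(S,n+1).$$
Since $\ell\ge0$, the last summand lies in $[0,\frac12]$. ∎

Squaring thus retains the stack and also increases the slack, which makes room for the stack to grow.

**Lemma 3.** *From a marker machine and a number $g$ one can compute a squaring automaton that simulates, coin for coin, every run in which all stacks are $g$-sparse. Between simulated instructions, the register holds a code of the current stack. Starting with slack $n_0$, the first $K$ instructions take at least $K$ and at most $O(K(n_0+K))$ steps, and the register has $O(n_0+K)$ binary digits.*

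**Proof:** We first describe a *scan*, which starts from $\operatorname{code}(S,n)$.

1. Read $d=d_H$, remember it, and write it back. Note that $d\ge1$.
2. Square the register.
3. Read digits up to and including the first one that shows the pair $\{\bot,\bot\}$. There is only one mark of colour $\bot$, so by Lemma 2 this digit is $e_0$. The register now holds $2^{-\ell}\operatorname{code}(S,n+1)$.
4. Double the register while it lies in $J_d=[0,(d+\frac12)/(2B)]$, and stop when it lies in $I_d$.

The intervals $J_d$ and $I_d$ are disjoint because $d\ge1$. Moreover, $\operatorname{code}(S,n+1)\in I_d$, while $2^{-i}\operatorname{code}(S,n+1)\in J_d$ for all $i\ge1$. The scan therefore ends with exactly $\operatorname{code}(S,n+1)$, after $O(n)$ steps.

The instructions are implemented as follows.

- For $\mathsf{test}(a_1,a_2;a_3,a_4)$, perform a scan and remember whether some $e_s$ shows both $\{a_1,a_2\}$ and $\{a_3,a_4\}$.
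- For $\mathsf{push}(c)$, replace the first digit $d$ by $d+\omega(c)$.
- For $\mathsf{pop}(c)$, replace $d$ by $d-\omega(c)$ and discard leading zero digits. This stops because $d_0\ne0$.
- For $\mathsf{raise}(c)$, perform $b$ scans, and then replace $d$ by the two digits $\omega(c)$ and $d-\omega(c)$, in this order.

Coin tosses become coin states, and halting moves to state $0$. Every instruction preserves $n>b(H+1)$, increases $n$ by at most $b$, and takes $O(n)$ steps. A code has fewer than $2n$ binary digits, and its square has fewer than $4n$. ∎

The single test of a marker machine gives access to all first-order properties of the stack. We view a stack as a structure with universe $\{0,\dots,H\}$, the ternary relation $u+u'=u''$, and predicates $P_c(u)$ stating that there is a mark of colour $c$ at height $u$. Equality, order and successor are definable in this structure.

**Lemma 4.** *Let $\Phi$ be a first-order sentence in prenex form with $k$ variables. There is a coin-free subroutine for marker machines that decides $\Phi$ on the current stack and then restores that stack. It executes $O((H+1)^{k+1})$ instructions and holds at most $k+3$ additional marks at any time.*

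**Proof:** We use new colours $\gamma_0,\dots,\gamma_{k+2}$, each for at most one mark at a time. Write $h(\gamma)$ for the height of the mark of colour $\gamma$. First push $\gamma_0$, so that $h(\gamma_0)=H$. The value of the $i$-th variable is represented as
$$u_i=h(\gamma_i)-h(\gamma_{i-1}).$$
Since $\bot$ has height $0$, we have
$$u_i=H\iff\mathsf{test}(\gamma_i,\bot;\gamma_{i-1},\gamma_0),\qquad P_c(u_i)\iff\mathsf{test}(\gamma_i,\bot;\gamma_{i-1},c).$$

To evaluate the $i$-th quantifier, push $\gamma_i$. Alternately evaluate the rest of the formula and raise $\gamma_i$, until the value $u_i=H$ has been handled. Then pop $\gamma_i$. The control stores one truth value per quantifier.

It remains to evaluate an atom $u_i+u_j=u_l$, at a time when $\gamma_k$ is the top.

1. Push $\gamma_{k+1}$ and raise it as long as $\mathsf{test}(\gamma_{k+1},\gamma_{i-1};\gamma_k,\gamma_i)$ fails.
2. Push $\gamma_{k+2}$ and raise it as long as $\mathsf{test}(\gamma_{k+2},\gamma_{j-1};\gamma_{k+1},\gamma_j)$ fails.
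3. Now $h(\gamma_{k+2})-h(\gamma_k)=u_i+u_j$, so $\mathsf{test}(\gamma_{k+2},\gamma_{l-1};\gamma_k,\gamma_l)$ decides the atom. Pop both marks.

There are $(H+1)^k$ assignments, and each costs $O(H+1)$ instructions. Finally, pop $\gamma_0$. ∎

## 5 A Normal Form for Probabilistic Programs

A marker machine cannot modify marks below the top. We therefore represent a tape by the list of all writes made to it. This list must be sparse and must have polynomial height.

**Definition 8 (Logs).** A *label* is a colour that specifies a tape symbol and at most one output bit. There is a further colour $\mathsf{end}$. A *record* with label $\sigma$, base $a$ and length $j\ge1$ is the pair of marks $(\sigma,a),(\mathsf{end},a+j)$.

A *log* consists of $(\bot,0)$ followed by one or more records, with strictly increasing heights, in which every record is *fresh*. A record is fresh if
$$p_1+p_2\ne p_3+p_4$$
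whenever $p_1$ is the height of one of its marks, $p_2$ is the height of a mark in or below it, and $p_3,p_4$ are heights of marks below it.

A log *describes* the tape whose cell $j$ holds the symbol of the last record of length $j$, or a blank if there is no such record.

**Lemma 5.**

1. *A log is $4$-sparse. After any $k$ marks are added, it is $4^{k+1}$-sparse.*
2. *For a log with $r$ marks and any $j\ge1$, some base in $\{H+1,\dots,H+5r^3+1\}$ gives a fresh record of length $j$.*
3. *Let $D=2R+1$. Any $R\ge1$ records of length at most $R$ form a log above $(\bot,0)$ if the $i$-th has base $D(Di^2+i)$.*

**Proof:** (1) The sum $0$ arises from one pair. For $s>0$, consider the last record that has a mark in some pair with sum $s$. By freshness, every pair with sum $s$ contains one of its two marks. Heights are distinct, so there are at most four such ordered pairs.

In a $g$-sparse stack, each height carries at most $g$ marks. One more mark therefore adds at most $2g+1$ pairs with a given sum, and $3g+1\le4g$.

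(2) A base $a$ fails only if $a+\epsilon+p_2=p_3+p_4$ with $\epsilon\in\{0,j\}$, or $2a+\epsilon=p_3+p_4$ with $\epsilon\in\{0,j,2j\}$, for old heights $p_2,p_3,p_4$. This excludes at most $2r^3+3r^2\le5r^3$ values.

(3) Consecutive bases differ by more than $R$, so heights increase strictly. Count $\bot$ as belonging to record $0$. A sum of heights from records $i$ and $i'$ has the form
$$D^2(i^2+i'^2)+D(i+i')+\epsilon,\qquad 0\le\epsilon<D,\quad 0\le i+i'<D.$$
It determines $i+i'$ and $i^2+i'^2$, and hence the unordered pair $\{i,i'\}$. This implies freshness. ∎

We can now prove the main result.

**Theorem 2 (Simulation with Polynomial Slowdown).** *There is an absolute constant $\kappa$ with the following property. From a machine $M$ one can compute an update function $f$, a logarithmic-space map $w\mapsto x_w$ from inputs to dyadic rationals, and a decoding map $\operatorname{dec}$. For some constant $C$ and every input $w$, the runs of $M$ on $w$ and of $L_f(x_w)$ can be coupled so that:*

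1. *The loop terminates if and only if $M$ halts.*
2. *If $M$ halts with output $z$, then the final value of $x$ satisfies $\operatorname{dec}(x)=z$.*
3. *If $M$ halts after $t$ steps, then the number $T$ of iterations satisfies*
$$t\le T\le C\,(|w|+t+1)^\kappa .$$
*The same upper bound holds for the number of binary digits of $x$ throughout the run.*

*The reversal of $\operatorname{dec}(x)$ is produced by a finite transducer from the binary expansion of $x$. If $M$ is deterministic, the probabilistic choice can be deleted from the loop.*

**Proof:** We construct a marker machine with the following invariant. Between simulated steps, its stack is a log that describes the tape of $M$. Its control holds the state of $M$ and the last move $\delta$. The head position is $j=j'+\delta$, where $j'$ is the length of the last record.

Initially $\delta=0$. The initial log has records of lengths $|w|+1,|w|,\dots,1$, in this order. They carry the initial contents of these cells and no output bits, and they are placed as in Lemma 5(3).

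A step of $M$ is simulated as follows.

1. Determine whether $j=1$, and determine the symbol of the last record of length $j$, or a blank if there is none.
2. Toss a coin, unless $M$ is deterministic. Compute in the control the next state, the next move, and the label $\sigma$ for the symbol written and any bit emitted.
3. Push $\sigma$.
4. Raise $\sigma$ once and push $\mathsf{end}$. Raise $\mathsf{end}$ one or more times, until the length of the new record equals the length of the preceding record plus $\delta$.
5. If the new record is not fresh, pop $\mathsf{end}$ and return to step 4. Otherwise update the state and $\delta$.

The marker machine halts when $M$ does.

All conditions used here are first-order. A record with base $u$ and length $j$ is recognized by a label at $u$ whose next $\mathsf{end}$ mark is at $u+j$. The words "last" and "preceding" are expressed using the order. In the freshness condition we have $p_1>p_3$, so the equation $p_1+p_2=p_3+p_4$ can be written within the universe as
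$$\exists u\,(p_3+u=p_1\ \wedge\ p_2+u=p_4).$$
We thus need finitely many sentences, and we evaluate them by Lemma 4. Disjunctions over labels need no quantifiers, so the number of variables is at most some $k$ independent of $M$.

At all times the stack is a log with at most $k+5$ additional marks. By Lemma 5(1) it is $g$-sparse for $g=4^{k+6}$. Apply Lemma 3 with this $g$, and then Lemma 1, to obtain $f$. Put
$$x_w=2q_{\mathrm{in}}+\operatorname{code}\big(S_w,\ b(H_w+1)+1\big),$$
where $q_{\mathrm{in}}$ is the initial state of the automaton and $S_w$ is the initial log, of height $H_w$.

*Partial Correctness:* Each simulated step reads the correct symbol and appends one record for the cell written. This preserves the invariant.

As the coins of $M$, take the bits that the loop draws in coin states. Whether an iteration starts in a coin state depends only on earlier bits. The selected bits are therefore independent and fair, which gives the coupling.

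On termination, $x$ is a code of the final log. Its heights are distinct, so every nonzero digit is the weight of one colour. A finite transducer reads $b$ bits at a time, until it meets $\omega(\bot)$, and prints the output bits in the labels. This yields the output of $M$ in reverse.

*Total Correctness:* By Lemma 5(2), every simulated step finishes. Put $R=|w|+t+1$. During the first $t$ steps there are at most $R$ records, each of length at most $R$. The initial log has height $O(R^4)$ and each new record adds $O(R^3)$, so all heights are $O(R^4)$.

One step tries $O(R^3)$ bases and evaluates $O(R)$ sentences for each. The first $t$ steps thus take $K=O(R^{5+4(k+1)})$ instructions. The initial slack is $O(R^4)$, so Lemmas 3 and 1 give the bounds in item 3.

All constructions are effective. The positions of the nonzero digits of $x_w$ are given by explicit polynomial expressions, so $x_w$ can be printed in logarithmic space. ∎

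Applying this to a universal machine removes the dependence of $f$ on the program.

**Theorem 3 (Normal Form).** *There are a fixed update function $f_*$ and a fixed computable decoding $\operatorname{val}$ with the following property. From a probabilistic program $P$ and a variable $v$ one can compute a dyadic rational $x_0$ such that, for every rational $r$,*
$$\Pr\big(L_{f_*}(x_0)\text{ terminates with }\operatorname{val}(x)=r\big)=\Pr\big(P\text{ terminates with }v=r\big).$$
*The two programs have the same termination probability. The number of iterations is polynomial in the description length and running time of a machine that executes $P$.*

**Proof:** Fix a universal machine $U$. On a description $\langle N\rangle$, it simulates the machine $N$ on the empty input, using between $t$ and polynomially many steps in $|\langle N\rangle|+t$ for $t$ steps of $N$. Let $f_*$ be the function that Theorem 2 gives for $U$.

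Compile $P$ into a machine $N$ that executes $P$ and then emits the final value of $v$ as a fraction. A choice with bias $p$ is made by comparing fair bits with the binary expansion of $p$. This terminates almost surely and has exactly the required probability. Take $x_0=x_{\langle N\rangle}$, and let $\operatorname{val}(x)$ be the fraction spelled by $\operatorname{dec}(x)$. ∎

**Remark 2.** Some decoding is unavoidable. From a given rational initial value, finitely many rational polynomials can introduce only finitely many primes into denominators. A general program can output $1/n$ with positive probability for every $n$.

## 6 Hardness of Expected Outcomes and Almost-Sure Termination

From now on, $L(x_0)$ denotes the fixed loop $L_{f_*}(x_0)$, and $x_0$ ranges over the nonnegative dyadic rationals.

**Theorem 4.**

1. *The set $\{x_0 \mid L(x_0)\in\mathcal{AST}\}$ is $\Pi^0_2$-complete.*
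2. *Restricted to the programs $L(x_0);\ x:=1$, the problems $\mathcal{LEXP}$, $\mathcal{EXP}$ and $\mathcal{UEXP}$ are $\Sigma^0_1$-complete, $\Pi^0_2$-complete and $\Sigma^0_2$-complete, respectively.*
3. *The termination probabilities of the programs $L(x_0)$ are exactly the limits of computable nondecreasing sequences of rationals in $[0,1]$.*

**Proof:** Membership in the stated classes follows from Theorem 1. Theorem 3 reduces $\mathcal{AST}$ to the set in item 1.

The expected outcome of $x$ in item 2 is $\Pr_{L(x_0)}(\downarrow)$. With $q=1$, we obtain reductions from $\mathcal{AST}$ to the restriction of $\mathcal{EXP}$, and from its complement to the restriction of $\mathcal{UEXP}$. With $q=0$ and ordinary programs $P$, we obtain a reduction from the halting problem to the restriction of $\mathcal{LEXP}$.

For item 3, the probabilities of terminating within $n$ iterations form a sequence of the stated kind. Conversely, let such a sequence $(\alpha_n)$ converge to $\alpha$. Consider the program that draws the binary digits of a uniform $u\in[0,1]$ and stops as soon as the first $n$ digits certify $u<\alpha_n$. It terminates with probability $\alpha$, and Theorem 3 applies. ∎

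The reductions in [1] first sample geometric random numbers and then compute deterministically. One variable suffices for this schema as well.

**Theorem 5.** *Almost-sure termination is $\Pi^0_2$-complete for programs of the following form, where $B$ is a power of two, $p$ is a rational quadratic polynomial, and $f$ is an update function:*

```
x := 1/2;
while (x < 1) { {x := x/B} [1/2] {x := x + 1} };
x := p(x);
while (x ≥ 1) { x := f(x) }
```

**Proof:** Membership follows from Theorem 1. For hardness, let $Q$ be an ordinary program. Let $M$ be a deterministic machine that, when started on cell $j$ of a blank tape, determines $j$ by walking to cell $1$ and then runs $Q$ on its $j$-th input. Take $f$, $B$, $\omega$ and $q_{\mathrm{in}}$ from the proof of Theorem 2, and let $\sigma$ be the label for a blank without output. With $\tau=2(x-1)$, put
$$p(x)=2q_{\mathrm{in}}+\frac{\omega(\mathsf{end})}{B}+\frac{\omega(\sigma)B+\omega(\bot)}{B^3}\,\tau+\frac{\tau^2}{2B^6}.$$

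*Partial Correctness:* The first loop ends with $\tau=B^{-i}$ with probability $2^{-(i+1)}$, for each $i\ge0$. Then $p(x)-2q_{\mathrm{in}}$ is the code, with slack $b(i+3)+1$, of the log
$$(\bot,0),\ (\sigma,1),\ (\mathsf{end},i+2).$$
This log satisfies the invariant in the proof of Theorem 2 for a blank tape with the head on cell $i+1$. The second loop therefore terminates exactly if $Q$ halts on its $(i+1)$-th input. Hence the program terminates almost surely exactly if $Q$ halts on all inputs.

*Total Correctness:* The machine $M$, and with it $f$, $B$ and $p$, can be computed from $Q$. ∎

## 7 Hardness of Analyzing Runtimes

The results of this section use the polynomial bound in Theorem 2. For general programs, finiteness of the expected runtime is $\Sigma^0_2$-complete [2]. A polynomial slowdown need not preserve a finite expectation. We therefore use machines whose runtime has either all moments finite or an infinite mean.

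**Theorem 6.** *The set of $x_0$ for which $L(x_0)$ performs a finite expected number of iterations is $\Sigma^0_2$-complete.*

**Proof:** Let $T$ be the number of iterations. Each $\Pr(T>n)$ is a computable rational, and
$$\mathrm E[T]<\infty\iff\exists c\ \forall k\colon\ \sum_{n\le k}\Pr(T>n)\le c .$$
This proves membership in $\Sigma^0_2$.

For hardness, let $Q$ be an ordinary program. Let $A$ be a deterministic machine that dovetails the runs of $Q$ on all inputs and signals once for each run that halts. Let $N$ be the machine that does the following:

1. Sample $i\ge1$ with probability $2^{-i}$.
2. Simulate $i$ steps of $A$.
3. If $A$ signals at step $i$, wait for at least $2^i$ steps. Then halt in either case.

We map $Q$ to $x_{\langle N\rangle}$.

*Partial Correctness:* If $Q$ halts on finitely many inputs, then $N$ waits for only finitely many values of $i$. Its runtime is then bounded by a polynomial in $i$. By Theorem 2 and the choice of $U$, so is $T$, and hence $\mathrm E[T]<\infty$.

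Otherwise $T\ge2^i$ for infinitely many values of $i$. Each of them contributes at least $1$ to $\mathrm E[T]$, so $\mathrm E[T]=\infty$.

*Total Correctness:* Both $N$ and $x_{\langle N\rangle}$ can be computed from $Q$. ∎

Hardness also persists when the number of iterations is bounded.

**Theorem 7.** *There are fixed update functions $f_1$ and $f_2$ for which the following hold, with $x_0$ given in binary and $T$ in unary.*

1. *Deciding whether the orbit of $x_0$ under $f_1$ drops below $1$ within $T$ steps is P-hard under logarithmic-space reductions.*
2. *Deciding whether $L_{f_2}(x_0)$ terminates within $T$ iterations with probability greater than $\frac12$ is PP-hard under polynomial-time reductions.*

**Proof:** Circuit evaluation is P-complete [16], and deciding whether a majority of assignments satisfy a Boolean formula is PP-complete [17]. Let $M_1$ evaluate a given circuit deterministically, and let $M_2$ evaluate a given formula at a random assignment. Each machine halts if the result is true and runs forever otherwise.

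All halting runs on input $w$ have length at most $t(|w|)$, for a fixed polynomial $t$. Apply Theorem 2 to both machines, and map $w$ to $x_w$ and $T=C\,(|w|+t(|w|)+1)^\kappa$. ∎

## 8 Conclusion

One bounded rational variable, an additive fair bit and a fixed piecewise quadratic function reproduce the outcome distribution of every probabilistic program, up to a fixed decoding. The slowdown relative to Turing machines is polynomial. Bounding the number of variables and their range therefore does not lower the complexity of the analysis problems of [1], as long as quadratic assignments and comparisons with constants are allowed.

We have not optimized the exponent $\kappa$. We do not know whether one variable allows a simulation with constant-factor slowdown, which would preserve finiteness of the expected runtime for every machine. Our method also does not show whether a polynomial slowdown is possible with affine pieces alone.

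## References

[1] B. L. Kaminski and J.-P. Katoen. Analyzing expected outcomes and almost-sure termination of probabilistic programs is hard. arXiv:1410.7225, 2014.

[2] B. L. Kaminski and J.-P. Katoen. On the hardness of almost-sure termination. *MFCS*, 2015. arXiv:1506.01930.

[3] J. Esparza, A. Kučera and R. Mayr. Model checking probabilistic pushdown automata. *LICS*, 2004.

[4] C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters* 64, 1990.

[5] P. Koiran, M. Cosnard and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science* 132, 1994.

[6] F. Ghahremani, E. Kelmendi and J. Ouaknine. Reachability in injective piecewise affine maps. *LICS*, 2023. arXiv:2301.09752.

[7] A. Finkel, S. Göller and C. Haase. Reachability in register machines with polynomial updates. *MFCS*, 2013.

[8] J. H. Conway. Unpredictable iterations. *Proceedings of the Number Theory Conference*, Boulder, 1972.

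[9] P. Koiran and C. Moore. Closed-form analytic maps in one and two dimensions can simulate universal Turing machines. *Theoretical Computer Science* 210, 1999.

[10] O. Kurganskyy, I. Potapov and F. Sancho-Caparrini. Reachability problems in low-dimensional iterative maps. *International Journal of Foundations of Computer Science* 19, 2008.

[11] T. Quartz, I. O. Shevchenko, H. De Sterck and J. Liu. Mortality is undecidable for $2\times2$ integer matrices. arXiv:2611.06562, 2026.

[12] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences* 50, 1995.

[13] A. M. Mian and S. Chowla. On the $B_2$ sequences of Sidon. *Proceedings of the National Academy of Sciences, India, Section A* 14, 1944.

[14] P. Erdős and P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society* 16, 1941.

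[15] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[16] R. E. Ladner. The circuit value problem is log space complete for P. *SIGACT News* 7, 1975.

[17] J. Gill. Computational complexity of probabilistic Turing machines. *SIAM Journal on Computing* 6, 1977.
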